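\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Consistency Criterion for Power Penalties\\ in Stackelberg Mean Field Games with Feedback Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

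\begin{abstract}
A Stackelberg mean field game can be turned into a single control problem by running the agents' backward equation forward and penalizing its terminal mismatch $\xi$. We determine when this method is consistent over bounded Lipschitz feedback controls that share no common bound. We work in continuous time, with unit additive noise, bounded Lipschitz data, a compact set of policies, and a smooth effort cost $L(|\alpha|)$ with $L''$ positive, nondecreasing and regularly varying. For the penalty $\EE|\xi|^r$, $1<r<\infty$, the penalized values converge to the optimistic Stackelberg value in every such game if and only if
\[
\int_1^\infty \frac{\alpha^{r/(r-1)}}{L(\alpha)}\,d\alpha<\infty .
\]
If $L$ grows like $\alpha^q$, this reads $(q-2)(r-1)>1$, so the mean-square penalty requires $q>3$. Sufficiency follows from an a posteriori estimate whose constant depends on neither the feedback nor the dimension. It needs no monotonicity, weak coupling or short horizon. When the integral diverges, we give a game in which a principal with no instrument appears to reach her ideal value, whatever the penalty weight. The same happens for all such $L$ and $r$ if the control may depend on the past.
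\end{abstract}

{\small\textbf{AMS subject classifications.} 49N80, 91A16, 91A65, 60H10, 65C30.}

\section{Introduction.}

A regulator who designs incentives for a large population has to anticipate the equilibrium that each incentive produces. In a Stackelberg mean field game (MFG), this gives an optimization problem constrained by a forward-backward stochastic differential equation (FBSDE). Dayan{\i}kl{\i} and Lauri\`ere \cite{DL} remove the constraint as follows. The backward equation for the agent's value $Y$ is run forward from a guess $y_0(X_0)$, with a feedback $z(t,X_t)$ as its martingale integrand. The mismatch $\xi$ between $Y_T$ and the terminal cost is then charged to the principal with a large weight. What remains is a single control problem, which can be trained with neural networks.

The method rests on the premise that a small penalty forces the population to be near an equilibrium. There is a reason to doubt this. The feedback determines the agents' effort, so it also determines the law under which the penalty is measured. It can make large errors in a region and steer the agents away from that region, and the principal's objective may reward it for doing so.

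In this paper we find the exact condition under which the premise holds for power penalties, in the setting described in the abstract. The condition compares the growth of the penalty with the growth of the effort cost. For the mean-square penalty, the critical effort cost is cubic.

\subsection{Literature review.}

\subsubsection{Contract theory and penalized Stackelberg games.}
Treating the agent's value as a forward state is the basic device of continuous-time contract theory, see \cite{San} and, for a mean field of agents, \cite{EMP}. When the principal has no terminal payment with which to absorb $Y_T$, a terminal constraint remains, and this is what \cite{DL} penalizes. The convergence theorem in \cite[Section 3]{DL} fixes a Lipschitz constant for $z$ and concerns sup-norm limit points of approximate minimizers, when such points exist. It also assumes that the optimized running cost is Lipschitz in $z$, which excludes the superlinear costs of unbounded effort studied here. A related penalization for a robust leader is analyzed in \cite{LZZ}, under regularity bounds that are assumed to be uniform in the weight.

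\subsubsection{A posteriori estimates for the deep BSDE method.}
For a fixed policy, the mean-square penalty is the loss of the deep BSDE method \cite{EHJ}. This loss is known to bound the error for decoupled equations \cite{BS}, and under weak coupling, short horizon or monotonicity conditions \cite{HL,NHO,RSZ}. Andersson, Andersson and Oosterlee \cite{AAO} observed numerically that the method can fail for a linear-quadratic control problem.

The closest result to ours is due to Bender and Flierl \cite{BF}. They allow strong coupling, with a bounded drift and a Lipschitz driver. Their constant has the form $C\exp(CK^4)$, where $K$ bounds the feedback. They also cover time discretization and nonconstant volatility, which we do not. They suggest that the failure in \cite{AAO} is due to the growth of the coefficients combined with the coupling. For equations with Hamiltonian structure, we allow an unbounded drift and a superlinear driver, remove the dependence on $K$, and locate the growth at which this becomes impossible.

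\subsubsection{Sources of the techniques.}
Differentiating a Hamilton--Jacobi equation and integrating along the controlled process is the idea of Bernstein's method and of Evans's adjoint method \cite{Ev}. Our $L^r$ computations are in the style of \cite{BDHPS}. The counterexample starts from the boundary blow-up solutions of Lasry and Lions for state constraints \cite{LL}. That rare and severe punishments can give incentives at almost no cost goes back to Mirrlees \cite{Mir}.

\subsection{Contributions and paper structure.}
There are three contributions, all for unit additive noise and bounded Lipschitz data. First, under an integral condition on the Hamiltonian, we show that the $L^r$ mismatch bounds the distance to the best response, uniformly over bounded feedbacks. Second, for a compact set of policies, we deduce that the penalty method is consistent, with no compactness of the feedbacks and no uniqueness of equilibria. Third, for regularly varying effort costs of at least quadratic growth, we prove that the integral condition is also necessary, including at the critical exponent.

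Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the results and gives the short proofs, and Section~\ref{sec:conclusion} discusses their scope. The two main arguments are in the appendix.

\section{Model.}\label{sec:model}

\subsection{Preliminaries and notation.}
Fix $T>0$, $d\ge1$ and $r\in(1,\infty)$, and put $r'=r/(r-1)$. Let $W$ be a $d$-dimensional Brownian motion. The set $\mathcal P$ of probability measures on $\RR^d$ carries the bounded Lipschitz metric $\dbl$, and $\mathcal M=C([0,T];\mathcal P)$. We write $\dtv$ for total variation distance and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Stochastic differential equations are understood in the weak sense. A \emph{feedback} is a bounded measurable map $z:[0,T]\times\RR^d\to\RR^d$.

\subsection{General setting.}
The principal chooses a policy $\lambda$ in a compact metric space $\Lambda$. One example is a closed, bounded, equi-Lipschitz family of functions $\lambda(t,x)$, with locally uniform convergence. Given $\lambda$ and a flow $\mu\in\mathcal M$, an agent minimizes
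\[
\EE\Big[\int_0^T f(t,X_t,\alpha_t,\mu_t;\lambda)\,dt+g(X_T,\mu_T;\lambda)\Big],
\qquad dX_t=b(t,X_t,\alpha_t,\mu_t;\lambda)\,dt+dW_t,
\]
where $X_0$ has a given law $\mu_0$. The principal pays $J^0(\lambda,\mu)$. We suppose that the minimum in
\[
H(t,x,p,m;\lambda)=\min_\alpha\{b(t,x,\alpha,m;\lambda)\cdot p+f(t,x,\alpha,m;\lambda)\}
\]
is attained at a unique point, which depends measurably on the arguments, and that $H$ is differentiable in $p$. At the minimizer, $b=\nabla_pH$ and $f=H-p\cdot\nabla_pH$.

\begin{assumption}\label{ass:main}
There are a constant $M\ge1$ and a continuous nonincreasing function $k:[0,\infty)\to(0,\infty)$, with $a(s):=sk(s)$ nondecreasing, such that the following hold. The variables $(m,\lambda)$ are suppressed in the first two items.
\begin{enumerate}[label=\textup{\textbf{(A\arabic*)}}]
\item $H$ and $\nabla_pH$ are continuous, $g$ is $M$-Lipschitz, $|H(t,x,0)|+|\nabla_pH(t,x,0)|+|g(x)|\le M$, and
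\[
|H(t,x,p)-H(t,x',p)|\le M(1+|p|)\,|x-x'|.
\]
\item $|\nabla_pH(t,x,p')-\nabla_pH(t,x,p)|\le k(|p|)\,|p'-p|$ for all $p,p'$.
\item $H$, $\nabla_pH$ and $g$ are jointly continuous in all their variables. The map $\nabla_pH$ is Lipschitz in $m$, uniformly when $p$ stays in a bounded set. The cost $J^0$ is continuous and bounded below on $\Lambda\times\mathcal M$.
\end{enumerate}
\end{assumption}

The function $a$ bounds the growth of the optimal drift in $p$. The condition at the center of this paper is
\begin{equation}\tag{$\mathrm I_r$}\label{eq:I}
\int_1^\infty \frac{a(s)^{r'}}{s^2}\,ds<\infty .
\end{equation}

\subsection{Best responses and equilibria.}
Fixing $(\lambda,\mu)$ gives \emph{frozen data} $H(t,x,p)$ and $g(x)$ that satisfy (A1) and (A2). The equation
\begin{equation}\label{eq:hjb}
\partial_tv+\tfrac12\Delta v+H(t,x,\nabla v)=0,\qquad v(T,\cdot)=g,
\end{equation}
has a unique bounded strong solution with bounded gradient. Differentiating the mollified equation and using Gr\"onwall's lemma gives the usual bound
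\[
1+|\nabla v|\le s_0:=e^{MT}(1+M).
\]
Let $Q^*$ be the law of the solution of $dX_t=\nabla_pH(t,X_t,\nabla v(t,X_t))\,dt+dW_t$. By the verification theorem, $v(0,\cdot)$ is the agent's value and $Q^*$ is the law of the optimal state. Let $\Phi(\lambda,\mu)\in\mathcal M$ be the flow of marginals of $Q^*$.

\begin{definition}
A flow $\mu$ is an equilibrium for $\lambda$ if $\Phi(\lambda,\mu)=\mu$. The (optimistic) Stackelberg value is
\[
V=\inf\{J^0(\lambda,\mu):\ \lambda\in\Lambda,\ \Phi(\lambda,\mu)=\mu\}.
\]
\end{definition}

\subsection{The penalized problem.}
Given frozen data, a feedback $z$ and a bounded function $y_0$, put $Z_t=z(t,X_t)$ and
\begin{equation}\label{eq:forward}
\begin{aligned}
dX_t&=\nabla_pH(t,X_t,Z_t)\,dt+dW_t,\\
dY_t&=-\ell_t\,dt+Z_t\cdot dW_t,\qquad Y_0=y_0(X_0),
\end{aligned}
\end{equation}
where $\ell_t=H(t,X_t,Z_t)-Z_t\cdot\nabla_pH(t,X_t,Z_t)$ is the running cost. Write $Q^z$ for the law of $X$, and
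\[
J(z)=\EE\Big[\int_0^T\ell_t\,dt+g(X_T)\Big],\qquad \xi=Y_T-g(X_T).
\]
In the game, the frozen flow $\mu$ must be the flow of marginals of $X$. The drift is bounded and Lipschitz in the measure, so each $(\lambda,z)$ determines exactly one such flow \cite{La}. Following \cite{DL}, for $\nu>0$ we define
\begin{equation}\label{eq:Vnu}
V_\nu=\inf_{\lambda,\,y_0,\,z}\big\{J^0(\lambda,\mu)+\nu\,\EE|\xi|^r\big\}.
\end{equation}
The infimum is over $\lambda\in\Lambda$ and all bounded Lipschitz $y_0$ and $z$. No common bound is placed on their sup norms or Lipschitz constants. This reflects training over networks with unrestricted weights.

\section{Main theoretical results.}\label{sec:main}

\paragraph{The mismatch controls the error.}
The first result concerns one agent facing frozen data.

\begin{theorem}[Main result 1: uniform a posteriori estimate]\label{thm:post}
Let $(H,g)$ satisfy \textup{(A1)}, \textup{(A2)} and \eqref{eq:I}. There is a constant $C$, depending only on $r$, $k$, $M$ and $T$, such that for every deterministic initial state $x_0$, every $y_0\in\RR$ and every feedback $z$,
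\begin{equation}\label{eq:post}
\dtv(Q^z,Q^*)^2+\min\{1,|J(z)-v(0,x_0)|\}+\min\{1,|y_0-v(0,x_0)|^2\}\le C\,\|\xi\|_r^{\,r\wedge2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:post} and does not use the concavity of $H$. The role of \eqref{eq:I} can be seen as follows. Along an optimal trajectory the gradient of the value function is a martingale, up to lower-order terms. Its running maximum therefore exceeds $s$ with probability $O(1/s)$. Condition \eqref{eq:I} says that this weak bound puts the drift in $L^{r'}$, the dual of the space in which the error is measured.

The obstacle is that the cost-to-go $w$ of an arbitrary feedback solves \eqref{eq:hjb} only up to a residual, and the loss says nothing about the derivatives of this residual. We therefore replace $w$ by the solution of a Hamilton--Jacobi equation with a nonlinear relaxation term toward $w$. The exponent of that term is chosen so that its gradient can be controlled by the loss.

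\paragraph{Consistency of the penalized problem.}
We now return to the game.

\begin{theorem}[Main result 2: consistency]\label{thm:cons}
Suppose that Assumption~\ref{ass:main} and \eqref{eq:I} hold. Then $V$ is finite and attained, and $V_\nu\uparrow V$ as $\nu\to\infty$. Moreover, let $\nu_n\to\infty$, and let $(\lambda_n,y_{0,n},z_n)$ be within $o(1)$ of the infimum $V_{\nu_n}$, with flows $\mu^n$. Then $(\lambda_n,\mu^n)_n$ is relatively compact in $\Lambda\times\mathcal M$, and every limit point $(\lambda,\mu)$ satisfies $\Phi(\lambda,\mu)=\mu$ and $J^0(\lambda,\mu)=V$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Equilibria.} The optimal drifts are uniformly bounded, so the range of $\Phi$ lies in a compact convex subset of $\mathcal M$. By Lemma~\ref{lem:stab}, $\Phi$ is continuous. Schauder's theorem gives an equilibrium for each $\lambda$. The set of equilibrium pairs is compact, so $V$ is attained.

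\textbf{Step 2: Upper bound.} Let $(\lambda,\mu)$ attain $V$. Take $y_0=v(0,\cdot)$, let $z_n$ be mollifications of $\nabla v$, and let $\mu^n$ be the flows they generate. Girsanov's theorem, Pinsker's inequality and (A3) give
\[
\dbl(\mu^n_t,\mu_t)^2\le C\,\EE^{Q^*}\!\int_0^T|z_n-\nabla v|^2(s,X_s)\,ds+C\int_0^t\dbl(\mu^n_s,\mu_s)^2\,ds .
\]
Hence $\mu^n\to\mu$. The feedback $\nabla v$ has zero mismatch, so $\EE|\xi_n|^r\to0$ by Lemma~\ref{lem:stab}. Thus $V_\nu\le V$ for every $\nu$.

\textbf{Step 3: Lower bound.} For a sequence as in the statement, Step 2 and the lower bound on $J^0$ give $\EE|\xi_n|^r\le C/\nu_n$. Freeze $(\lambda_n,\mu^n)$ and apply Theorem~\ref{thm:post} conditionally on $X_0$. By Jensen's inequality,
\[
\sup_t\dtv\big(\mu^n_t,\Phi(\lambda_n,\mu^n)_t\big)\le C\,\|\xi_n\|_r^{(r\wedge2)/2}\longrightarrow0 .
\]
So $(\lambda_n,\mu^n)_n$ is relatively compact, and each limit point $(\lambda,\mu)$ is an equilibrium pair. Since $V_\nu$ is nondecreasing in $\nu$, we get $V\le J^0(\lambda,\mu)\le\lim_\nu V_\nu\le V$.
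\end{proof}

\paragraph{Sharpness of the integral condition.}
To state a converse we fix the cost of effort.

\begin{assumption}\label{ass:L}
The function $L:\RR\to\RR$ is smooth and even, with $L(0)=0$. On $[0,\infty)$, $L''$ is positive, nondecreasing, and regularly varying at infinity with some index $q-2\ge0$.
\end{assumption}

Examples are $L(\alpha)=((1+\alpha^2)^{q/2}-1)/q$ for $q\ge2$. A \emph{game with effort cost $L$} has actions $\alpha\in\RR^d$ and
\[
b=\alpha+b_0(t,x,m;\lambda),\qquad f=L(|\alpha|)+f_0(t,x,m;\lambda).
\]
Here $b_0,f_0,g$ are bounded, continuous and uniformly Lipschitz in $x$, $b_0$ is uniformly Lipschitz in $m$, and $J^0$ is as in (A3).

The \emph{idle game} is the case where $b_0=0$, $f_0=g=0$, $\mu_0=\delta_0$, $\Lambda$ is a single point, and
\[
J^0(\mu)=\int\min\{1,(1-x_1)_+\}\,\mu_T(dx).
\]
The principal would like the agents to move to the right, but she has no instrument. In the unique equilibrium they make no effort, so $X=W$ and $V>0$.

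\begin{theorem}[Main result 3: sharp criterion]\label{thm:sharp}
Let $L$ satisfy Assumption~\ref{ass:L}, and let $r\in(1,\infty)$, $d\ge1$ and $T>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\int_1^\infty\alpha^{r'}/L(\alpha)\,d\alpha<\infty$, the conclusions of Theorems~\ref{thm:post} and~\ref{thm:cons} hold in every game with effort cost $L$.
\item If $\int_1^\infty\alpha^{r'}/L(\alpha)\,d\alpha=\infty$, then in the idle game $V_\nu=0<V$ for every $\nu>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h$ be the convex conjugate of $L$. Then $H=-h(|p|)+b_0\cdot p+f_0$, and (A1) and (A3) hold. On $[0,\infty)$ the function $h'=(L')^{-1}$ is increasing and concave, so $\vartheta(s)=h'(s)/s$ is nonincreasing. Considering $s'>s$ and $s'<s$ separately, we get $s'|\vartheta(s')-\vartheta(s)|\le\vartheta(s)|s'-s|$. Hence
\[
\big|\vartheta(|p'|)p'-\vartheta(|p|)p\big|\le2\vartheta(|p|)\,|p'-p| ,
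\]
and (A2) holds with $k=2\vartheta$ and $a=2h'$. Karamata's theorem \cite[Section 1.5]{BGT} gives $L'\sim\alpha L''/(q-1)$ and $L\sim\alpha L'/q$. The substitution $s=L'(\alpha)$ now shows that
\begin{equation}\label{eq:equiv}
\int_1^\infty\frac{h'(s)^{r'}}{s^2}\,ds<\infty\quad\Longleftrightarrow\quad\int_1^\infty\frac{\alpha^{r'}}{L(\alpha)}\,d\alpha<\infty .
\end{equation}
This proves (i). If the integral diverges, Proposition~\ref{prop:wall} gives controls for which both $J^0$ and $\EE|\xi|^r$ are arbitrarily small. This proves (ii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:sharp} has the following consequences for costs that satisfy Assumption~\ref{ass:L}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $L(\alpha)\asymp\alpha^q$ at infinity, the criterion is $(q-2)(r-1)>1$. For quadratic effort, no power penalty is consistent.
\item If $r=2$ and $L(\alpha)\asymp\alpha^3(\log\alpha)^\kappa$, the criterion is $\kappa>1$.
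\item The integral always diverges for $r$ close to $1$. So any nonnegative penalty function bounded by $C|\xi|$ fails in the idle game. This includes the one used in the analysis of \cite{DL}. There is no conflict with the theorem proved there, whose hypotheses exclude our examples.
\item For $r\ge2$ the exponent in \eqref{eq:post} is optimal. In the idle game, take $z\equiv\epsilon e_1$ and $y_0=J(z)$. Then $\xi=\epsilon W^1_T$ and $J(z)\asymp\epsilon^2$ as $\epsilon\to0$.
\end{enumerate}
\end{remark}

\paragraph{Controls with memory.}
The penalized problem is first posed in \cite[Section 2.4]{DL} over adapted processes $Z$. Feedbacks suffice to represent equilibria, but the two classes behave differently under penalization. In particular, Theorem~\ref{thm:post} cannot follow from a BSDE stability estimate that is valid for all bounded adapted $Z$.

\begin{proposition}\label{prop:memory}
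Let $L$ satisfy Assumption~\ref{ass:L} and let $r\in(1,\infty)$. If \eqref{eq:Vnu} is taken over all bounded adapted processes $Z$, then $V_\nu=0$ in the idle game for every $\nu$.
\end{proposition}

\begin{proof}
For large $\alpha$, start from $Y_0=TL(\alpha)/2$. Use $Z=-L'(\alpha)e_1$ until the first zero $\tau$ of $Y$, and $Z=0$ afterwards. Before $\tau$ the effort is $\alpha e_1$, and $Y_t=(T/2-t)L(\alpha)-L'(\alpha)W^1_t$. Since $L(\alpha)/L'(\alpha)\sim\alpha/q$, for some $c>0$ we have
\[
\EE|\xi|^r\le L'(\alpha)^r\,\EE\big[|W^1_T|^r\one_{\{|W^1_T|\ge c\alpha\}}\big].
\]
This tends to $0$, because $L'$ grows polynomially. Also $\tau\to T/2$, so $X^1_T=\alpha(\tau\wedge T)+W^1_T\to\infty$ in probability.
\end{proof}

\section{Conclusion.}\label{sec:conclusion}

For games with effort cost $L$, consistency of a power penalty over feedbacks is decided by one integral. When it converges, a small loss certifies that the population nearly plays a best response, however large or irregular the learned feedback is. When it diverges, as it does for quadratic effort, the loss alone is not such a certificate. One remedy is to clip the feedback at a known bound on $\nabla v$, as in \cite{BF}.

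These results concern the continuous-time loss with exact expectations. They do not address time discretization, sampling error or the convergence of gradient descent. Proposition~\ref{prop:memory} suggests that discretization needs care, since an Euler scheme remembers the state at the last grid time. Extensions to common noise and to state-dependent volatility are also left open.

\appendix
\section{Auxiliary Proofs}

\subsection{Stability under bounded convergence}

\begin{lemma}\label{lem:stab}
Let $(H_n,g_n)$ and $(H,g)$ satisfy \textup{(A1)} and \textup{(A2)} with common $M$ and $k$. Suppose that $(H_n,\nabla_pH_n,g_n)\to(H,\nabla_pH,g)$ pointwise, and that the feedbacks $z_n$ are uniformly bounded and converge a.e.\ to $z$. Fix an initial law and a bounded $y_0$. Then $v_n(0,\cdot)\to v(0,\cdot)$ pointwise, $Q_n^*\to Q^*$ and $Q_n^{z_n}\to Q^z$ in total variation, $J_n(z_n)\to J(z)$, and $\EE|\xi_n|^r\to\EE|\xi|^r$.
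\end{lemma}

\begin{proof}
Let $\mathbb W$ be the law of $X_0+W$. Under $\mathbb W$, the pair $(v_n,\nabla v_n)(t,X_t)$ solves the BSDE with driver $H_n$, and these drivers are equi-Lipschitz on $\{|p|\le s_0\}$. The standard $L^2$ estimate gives the convergence of $\nabla v_n(t,X_t)$ in $L^2(dt\otimes\mathbb W)$. Applied with a deterministic initial state, it also gives the convergence of $v_n(0,x)$.

The densities of $Q_n^*$ and $Q_n^{z_n}$ with respect to $\mathbb W$ are stochastic exponentials of uniformly bounded integrands that converge in measure. They therefore converge in $L^s(\mathbb W)$ for all $s<\infty$. The same is true of the realized costs and of
\[
\xi_n=y_0(X_0)-\int_0^TH_n(t,X_t,z_n(t,X_t))\,dt+\int_0^Tz_n(t,X_t)\cdot dX_t-g_n(X_T).\qedhere
\]
\end{proof}

\subsection{The a posteriori estimate}\label{app:post}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Constants depend only on $r,k,M,T$. Put $\epsilon=\|\xi\|_r$. The left side of \eqref{eq:post} is bounded, so we may assume $\epsilon\le1$. Functions of $(t,x)$ are evaluated at $(t,X_t)$ when used as processes.

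By Lemma~\ref{lem:stab} we may assume that $H$, $g$ and $z$ are smooth, with all derivatives bounded when $p$ stays in a bounded set. Indeed, mollification at a scale at most $1$ changes $M$ and $k$ by at most a constant factor, because $k((s-1)_+)\le Ck(s)$. All stochastic integrals below are then martingales. The bounds on the derivatives never enter the constants.

Since $a$ is nondecreasing, \eqref{eq:I} gives $a(s)^{r'}\le Cs$ for $s\ge1$. Hence
\begin{equation}\label{eq:k}
k(s)\le Cs^{-1/r},\qquad k(cs)\le k(s)/c\qquad(s>0,\ 0<c\le1).
\end{equation}

\medskip\noindent\textbf{Step 1: The cost-to-go of the feedback.}
Write $b=\nabla_pH(t,x,z)$, $\ell=H(t,x,z)-z\cdot b$ and $\cG=\partial_t+\frac12\Delta+b\cdot\nabla$. Define
\[
D(p)=\ell+b\cdot p-H(t,x,p)=\int_0^1\big(\nabla_pH(t,x,p+s(z-p))-b\big)\cdot(z-p)\,ds .
\]
In (A2) we may use the larger of $|p|$ and $|p'|$, which is at least $|p-p'|/2$. By \eqref{eq:k}, $\nabla_pH$ is therefore H\"older in $p$ with exponent $1-1/r$. This fact and (A2) give
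\begin{equation}\label{eq:D}
|D(p)|\le C|z-p|^{2-1/r},\qquad |D(p)|\le2k(|p|)\,|z-p|^2 .
\end{equation}

Let $w$ solve $\cG w+\ell=0$ with $w(T,\cdot)=g$. Put $e=z-\nabla w$ and $N_t=\int_0^t|e|^2ds$. Then $w(0,x_0)=J(z)$, and It\^o's formula gives $\xi=y_0-J(z)+\int_0^Te\cdot dW$. Taking expectations and using the Burkholder--Davis--Gundy (BDG) inequality, we obtain
\begin{equation}\label{eq:N}
|y_0-J(z)|\le\epsilon,\qquad \EE N_T^{r/2}\le C\epsilon^r .
\end{equation}

\medskip\noindent\textbf{Step 2: A relaxed Hamilton--Jacobi equation.}
Let $\beta(u)=K|u|^{2r-2}u$, where $K\ge1$ is chosen below. Let $\bar w$ solve
\begin{equation}\label{eq:wbar}
\partial_t\bar w+\tfrac12\Delta\bar w+H(t,x,\nabla\bar w)+\beta(w-\bar w)=0,\qquad\bar w(T,\cdot)=g .
\end{equation}
The function $\beta$ is increasing, with locally H\"older derivative. The maximum principle bounds $\bar w$, and by (A1) it also bounds $\nabla\bar w$ through the differentiated equation. These bounds may depend on $z$. Classical theory \cite[Chapter V]{LSU} then gives a solution with $\bar w,\nabla\bar w\in C_b^{1,2}$. Put
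\[
u=w-\bar w,\qquad \bar p=\nabla\bar w,\qquad\delta=z-\bar p=e+\nabla u,
\]
\[
u^*=\sup_{t\le T}|u_t|,\qquad A_t=\int_0^t\big(|\delta|^2+|\nabla u|^2+|u|^{2r}\big)ds .
\]
Subtracting the equations for $w$ and $\bar w$ gives
\begin{equation}\label{eq:u}
\cG u=\beta(u)-D(\bar p),\qquad u(T,\cdot)=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:A}
\EE(u^*)^r+\EE A_T^{r/2}\le C\epsilon^r .
\end{equation}

Fix $r_0\in(1,r\wedge2)$ and put $\eta=(r_0-1)/2$. Use the first bound in \eqref{eq:D} and Young's inequality with exponents $2r$ and $2r/(2r-1)$. We can then choose $K$, depending only on $r$ and $k$, so that
\[
2|u|\,|D(\bar p)|\le\eta|\nabla u|^2+|e|^2+K|u|^{2r}.
\]
By \eqref{eq:u}, the process $U=u^2+N$ satisfies
\begin{equation}\label{eq:U}
dU\ge\big((1-\eta)|\nabla u|^2+K|u|^{2r}\big)dt+2u\nabla u\cdot dW,\qquad U_T=N_T .
\end{equation}
For $\kappa>0$, the drift of $(\kappa+U)^{r_0/2}$ is therefore at least
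\[
\tfrac{r_0}2(\kappa+U)^{r_0/2-1}\big(1-\eta-(2-r_0)\big)|\nabla u|^2\ge0 .
\]
Letting $\kappa\to0$, we see that $U^{r_0/2}$ is a submartingale. Doob's inequality in $L^{r/r_0}$ and \eqref{eq:N} give $\EE(u^*)^r\le C\epsilon^r$. Integrating \eqref{eq:U} gives $A_T\le CN_T+C|\int_0^Tu\nabla u\cdot dW|$. By the BDG and Cauchy--Schwarz inequalities,
\[
\EE A_T^{r/2}\le C\epsilon^r+C\big(\EE(u^*)^r\big)^{1/2}\big(\EE A_T^{r/2}\big)^{1/2}.
\]
Since $A_T$ is bounded, \eqref{eq:A} follows.

\medskip\noindent\textbf{Step 3: The relaxed gradient is rarely large.}
Let $\rho_t=e^{Mt}(1+|\bar p_t|)$, so that $\rho_T\le s_0$. Define
\[
\sigma=T\wedge\inf\{t:\ \rho_t\ge s_0+2\ \text{ or }\ A_t\ge1\},\qquad G=\{\rho_\sigma\ge s_0+2\}.
\]
We will show that
\begin{equation}\label{eq:sigma}
\PP(\sigma<T)\le C\epsilon^r .
\end{equation}
By \eqref{eq:A} it suffices to bound $\PP(G)$. Off $G$ put $\tau=\sigma$, and on $G$ put
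\[
\tau=\inf\{t\ge\sigma:\ \rho_t\le s_0+A_t^{r/2}\}.
\]
On $G$ we have $\sigma<\tau\le T$ and $\rho_\tau=s_0+A_\tau^{r/2}$.

On $G$ and for $t\in[\sigma,\tau]$, we have $|\bar p|\ge M\ge1$. Hence $|\bar p|\ge\rho/C$, and $k(|\bar p|)\le Ck(\rho)$ by \eqref{eq:k}. With $\Gamma=\nabla^2\bar w$, differentiating \eqref{eq:wbar} gives
\[
d\bar p=\Big(\Gamma\big(b-\nabla_pH(\bar p)\big)-\nabla_xH(\bar p)-\beta'(u)\nabla u\Big)dt+\Gamma\,dW .
\]
Let $\gamma=e^{Mt}\Gamma\bar p/|\bar p|$. The It\^o correction for $|\bar p|$ is nonnegative, and by (A1) the factor $e^{Mt}$ absorbs $\nabla_xH$. Using (A2), we get on $[\sigma,\tau]$
\begin{equation}\label{eq:rho}
d\rho\ge\gamma\cdot dW-Ck(\rho)|\gamma||\delta|\,dt-C\,dS,\qquad S_t:=\int_\sigma^t|u|^{2r-2}|\nabla u|\,ds .
\end{equation}

\emph{The source term.} On $[\sigma,\tau]$, the second bound in \eqref{eq:D} and \eqref{eq:k} give
\[
|D(\bar p)|\le C\rho^{-1/r}|\delta|^2\le C(1+A)^{-1/2}|\delta|^2 .
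\]
Hence $\int_\sigma^\tau|D(\bar p)|\,dt\le CA_T^{1/2}$. Apply It\^o's formula to $(\kappa+u^2)^{r/2}$ between $\sigma$ and $\tau$, and let $\kappa\to0$ using Fatou's lemma. By \eqref{eq:u}, H\"older's inequality and \eqref{eq:A},
\[
\EE\int_\sigma^\tau\big(|u|^{r-2}|\nabla u|^2\one_{\{u\ne0\}}+|u|^{3r-2}\big)dt\le C\,\EE\big[(u^*)^r+(u^*)^{r-1}A_T^{1/2}\big]\le C\epsilon^r .
\]
The integrand on the left is at least $2|u|^{2r-2}|\nabla u|$. Therefore
\begin{equation}\label{eq:S}
\EE S_\tau\le C\epsilon^r .
\end{equation}

\emph{The case $r\ge2$.} Define $\varphi$ on $[s_0,\infty)$ by $\varphi(s_0)=0$, $\varphi'(s_0)=1$ and $\varphi''(s)=a(s)^{r'}/s^2$. By \eqref{eq:I}, $1\le\varphi'\le C$. Since $k^2/\varphi''=a^{2-r'}$, Young's inequality and \eqref{eq:rho} give
\[
d\varphi(\rho)\ge\varphi'(\rho)\,\gamma\cdot dW-Ca(\rho)^{2-r'}dA-C\,dS .
\]
Let $\rho^*=\sup_{[\sigma,\tau]}\rho$ and $\Theta=\EE[a(\rho^*)^{r'}\one_G]$, which is finite. We have $\varphi(\rho_\tau)\le CA_T^{r/2}$ on $G$, and $2-r'=r'(1-2/r)\ge0$. So H\"older's inequality, \eqref{eq:A} and \eqref{eq:S} show that every stopping time $\sigma'\in[\sigma,\tau]$ satisfies
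\[
\EE[\varphi(\rho_{\sigma'})\one_G]\le C\big(\epsilon^r+\Theta^{1-2/r}\epsilon^2\big).
\]
Taking for $\sigma'$ the first time at which $\rho\ge s$, or $\tau$ if there is none, we obtain
\[
\PP(G\cap\{\rho^*\ge s\})\le \frac Cs\big(\epsilon^r+\Theta^{1-2/r}\epsilon^2\big),\qquad s\ge s_0+2 .
\]
Sum over dyadic levels and use \eqref{eq:I} again. This gives $\Theta\le C(\epsilon^r+\Theta^{1-2/r}\epsilon^2)$, and hence $\PP(G)\le C\Theta\le C\epsilon^r$.

\emph{The case $r<2$.} Define $\tilde a\ge0$ by $\tilde a(s)^2=2\int_0^sxk(x)^2dx$. Then $\tilde a\ge a$, and $\tilde a$ increases strictly to infinity. Hardy's inequality with exponent $r'/2>1$ and \eqref{eq:I} give
\[
\int_1^\infty k^2\,\tilde a^{\,r'-2}\,ds\le\int_1^\infty\frac{\tilde a^{\,r'}}{s^2}\,ds\le C+C\int_1^\infty\frac{a^{r'}}{s^2}\,ds<\infty .
\]
For $A\ge0$ and $s\ge s_0+A^{r/2}$, let
\begin{align*}
F(s,A)={}&C_1(s-s_0)+\int_{s_0}^s(s-x)k(x)^2\,\tilde a(x)^{r'-2}\,dx\\
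&+\int_s^\infty(x-s)k(x)^2\big(A^{1-r/2}-\tilde a(x)^{r'-2}\big)_+dx .
\end{align*}
The last integrand vanishes unless $\tilde a(x)^2<A^{r-1}$, so the last integral is at most $\frac12A^{r/2}$. By \eqref{eq:k}, its derivative in $s$ has modulus at most
\[
A^{1-r/2}\int_s^\infty k^2\,dx\le CA^{1-r/2}s^{1-2/r}\le C .
\]
So we can choose $C_1\ge1$ such that
\[
0\le F_s\le C,\qquad F_{ss}\ge k(s)^2A^{1-r/2},\qquad F\ge s-s_0,\qquad F(s_0+A^{r/2},A)\le CA^{r/2}.
\]
Also $F$ is $C^2$ in $s$, and it is $C^1$ and nondecreasing in the variable $A^{1-r/2}$. It\^o's formula, \eqref{eq:rho} and Young's inequality give
\[
dF(\rho,A)\ge F_s\,\gamma\cdot dW-CA^{r/2-1}dA-C\,dS .
\]
Here we used that $\delta=0$ for a.e.\ $t$ with $A_t=0$. Integrating from $\sigma$ to $\tau$, we obtain
\[
2\,\PP(G)\le\EE[F(\rho_\sigma,A_\sigma)\one_G]\le C\,\EE A_T^{r/2}+C\,\EE S_\tau\le C\epsilon^r .
\]
This completes the proof of \eqref{eq:sigma}.

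\medskip\noindent\textbf{Step 4: Comparison with the true solution.}
Put $\bar\epsilon=\epsilon^{r\wedge2}$. Since $A_\sigma\le1$, the bounds \eqref{eq:A} and \eqref{eq:sigma} give $\EE A_\sigma+\PP(\sigma<T)\le C\bar\epsilon$.

Let $\theta=\bar w-v$. Then $\theta(T,\cdot)=0$, and $|\nabla\theta|\le C$ before $\sigma$. We have $\cG\theta=D(\bar p)-D(\nabla v)-\beta(u)$ and $z-\nabla v=\delta+\nabla\theta$. So by \eqref{eq:D},
\[
|\cG\theta|\le4k(0)|\nabla\theta|^2+6k(0)|\delta|^2+K|u|^{2r-1}.
\]
The function $\psi(x)=x^2/(1+x^2)$ satisfies
\[
\tfrac12\psi''-4k(0)|\psi'|\ge\tfrac12-C\psi,\qquad|\psi'|\le1,\qquad|\psi'|^{2r}\le C\psi .
\]
Using $|\psi'||u|^{2r-1}\le|\psi'|^{2r}+|u|^{2r}$, we find that before $\sigma$
\[
\cG\psi(\theta)\ge\tfrac12|\nabla\theta|^2-C_2\psi(\theta)-C\big(|\delta|^2+|u|^{2r}\big).
\]
Apply It\^o's formula to $e^{C_2t}\psi(\theta)$. For every stopping time $\sigma'\le\sigma$,
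\begin{equation}\label{eq:theta}
\EE\psi(\theta_{\sigma'})+\EE\int_{\sigma'}^\sigma|\nabla\theta|^2dt\le C\big(\PP(\sigma<T)+\EE A_\sigma\big)\le C\bar\epsilon .
\end{equation}
Taking $\sigma'=0$ gives
\begin{equation}\label{eq:z}
\psi(\theta_0)+\EE\int_0^\sigma|z-\nabla v|^2dt\le C\bar\epsilon .
\end{equation}

We can now bound the three terms in \eqref{eq:post}. Let $Q'$ be the law of the process that uses $z$ until $\sigma$ and $\nabla v$ afterwards. Then $\dtv(Q^z,Q')\le\PP(\sigma<T)$. By Girsanov's theorem, (A2) and \eqref{eq:z}, the relative entropy of $Q'$ with respect to $Q^*$ is at most $C\bar\epsilon$. Pinsker's inequality then bounds the first term. The third term is bounded by \eqref{eq:A} and \eqref{eq:z}, since $|y_0-v(0,x_0)|\le\epsilon+|u_0|+|\theta_0|$.

It remains to bound the second term. If $|\theta_0|\ge1$, then $\bar\epsilon\ge1/C$ by \eqref{eq:z}, and there is nothing to prove. Otherwise let $\sigma'=\sigma\wedge\inf\{t:|\theta_t|\ge1\}$. Then $|\theta_{\sigma'}|\le1$, and $\PP(\sigma'<T)\le C\bar\epsilon$ by \eqref{eq:theta}. Since $\cG(w-v)=-D(\nabla v)$,
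\[
J(z)-v(0,x_0)=\EE\int_0^{\sigma'}D(\nabla v)\,dt+\EE\big[(u+\theta)_{\sigma'}\one_{\{\sigma'<T\}}\big].
\]
The integral is $O(\bar\epsilon)$ by \eqref{eq:D} and \eqref{eq:z}. The last term is $O(\bar\epsilon)$ by H\"older's inequality and the bound $\|u^*\|_{r\wedge2}\le C\epsilon$.
\end{proof}

\subsection{Spurious minimizers when the integral diverges}

\begin{proposition}\label{prop:wall}
Let $L$ satisfy Assumption~\ref{ass:L} and $\int_1^\infty\alpha^{r'}/L(\alpha)\,d\alpha=\infty$. In the idle game, for every $\kappa>0$ there are $y_0\in\RR$ and a bounded Lipschitz feedback with $\EE|\xi|^r<\kappa$ and $\PP(X^1_T<1)<\kappa$.
\end{proposition}

The feedback makes the agents behave as if a moving wall were pushing them to the right. The wall then recedes quickly and leaves almost no terminal mismatch. A bounded feedback cannot make the wall impenetrable, so we add a repulsion that is spread over many scales. The divergence of the integral is what makes this repulsion cheap.

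\begin{proof}
By Lemma~\ref{lem:stab} it suffices to construct a bounded measurable feedback. Only the first coordinate is used, so we take $d=1$.

Let $h$ be the conjugate of $L$. It is smooth and regularly varying with index $q'=q/(q-1)\in(1,2]$. The function $h''$ is nonincreasing on $[0,\infty)$ and regularly varying, and
\[
h(x)\asymp xh'(x)\asymp x^2h''(x)\qquad(x\ge1).
\]
By \eqref{eq:equiv}, $\int_1^\infty h'(x)^{r'}x^{-2}dx=\infty$. This forces $(q'-1)r'\ge1$, that is, $(2-q')r\le1$.

Fix $\bar x>0$ with $\PP(\bar x+W_{T/2}<1)<\kappa/2$. There is $c_0\ge1$ such that for each $c\ge c_0$ we can choose a smooth curve $\gamma$ with
\[
\gamma(0)=-1,\qquad\gamma(T/2)=\bar x,\qquad-c\le\dot\gamma\le c_0,\qquad\dot\gamma=-c\ \text{ on }[T/2,T].
\]
We will choose $c$, and then integers $n_1<n_2<n_3$ in this order. Put $R=2^{n_3}$. Constants $C$ do not depend on these four parameters.

\medskip\noindent\textbf{Step 1: An exact solution in front of the wall.}
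Let $P^c$ solve $(P^c)'=-2(h(P^c)+cP^c)$ on $[0,\infty)$, with $P^c(0)=R$. Let $P(t,s)$, for $s\ge0$, solve
\begin{equation}\label{eq:P}
\mathcal LP=0,\qquad P(t,0)=R,\qquad P(T,\cdot)=P^c,\qquad\mathcal L:=\partial_t+\tfrac12\partial_s^2+(h'(P)-\dot\gamma)\partial_s .
\end{equation}
On $[T/2,T]$ the solution equals $P^c$, so the data are compatible to all orders. Classical theory \cite[Chapter V]{LSU} gives a smooth solution with bounded derivatives. The maximum principle gives $0\le P\le R$, then $P_s\le0$, and also $P\le Re^{-s+(c_0+1)(T-t)}$.

The flux $\Omega=h(P)+\frac12P_s$ satisfies $P_t=-\Omega_s+\dot\gamma P_s$. It follows that
\[
\mathcal L\Omega=0,\qquad\Omega_s=\dot\gamma P_s\ \text{ at }s=0,\qquad\Omega=-cP\ \text{ at }t=T .
\]
Thus $\Omega-c_0P$ and $-\Omega-cP$ are both annihilated by $\mathcal L$, are nonpositive at $t=T$, and have nonnegative $s$-derivative at $s=0$. They are bounded submartingales along the diffusion with generator $\mathcal L$ reflected at $0$. So they are nonpositive everywhere, which means
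\begin{equation}\label{eq:flux}
2(h(P)-c_0P)\le-P_s\le2(h(P)+cP).
\end{equation}
Since $\int_1^\infty dx/h(x)<\infty$, integrating the lower bound over $s\in[0,1]$ gives $P(0,1)\le C_0$, uniformly in $c$ and $R$. Choose $n_1\ge1$ such that $2^{n_1}\ge C_0$ and $h(x)\ge2cx$ for $x\ge2^{n_1}$. Then
\begin{equation}\label{eq:Ps}
h(P)\le|P_s|\le3h(P)\qquad\text{wherever }P\ge2^{n_1}.
\end{equation}

Let $w(t,s)=\int_s^\infty P(t,x)\,dx$. Then $0\le w\le CR$, and integrating \eqref{eq:P} gives
\begin{equation}\label{eq:wwall}
w_t+\tfrac12w_{ss}-\dot\gamma w_s=h(P).
\end{equation}
For $t\ge T/2$ we have $w=G_c(P)$, where $G_c(x)=\int_0^x\frac{y\,dy}{2(h(y)+cy)}$.

\medskip\noindent\textbf{Step 2: The additional repulsion.}
Let $j_n=2^{-n}h'(2^n)^{r'}$. Then $\sum_nj_n=\infty$, $j_{n+1}\ge j_n/2$, and $j_n\le C2^{nr'}$. For $n\ge n_1$ define
\[
\tilde\jmath_n=j_n\min\{1,2^{-(r'+5)(n-n_2)}\},\qquad I=\sum_{n\ge n_1}\tilde\jmath_n,\qquad\phi_n=\frac1I\sum_{i\ge n}\tilde\jmath_i,\qquad\delta_n=\frac r2\log\frac{\phi_n}{\phi_{n+1}} .
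\]
Note that $I\to\infty$ as $n_2\to\infty$. We have $\phi_n/\phi_{n+1}\le1+\tilde\jmath_n/\tilde\jmath_{n+1}\le C$. Hence $\delta_n\le C$ and $\delta_n\phi_n\le C\tilde\jmath_n/I$. Therefore
\begin{equation}\label{eq:cap}
\sum_{n\ge n_1}j_n^{1-r}(\delta_n\phi_n)^r\le CI^{1-r},\qquad\phi_n\le C'2^{-5n},
\end{equation}
where $C'$ may depend on $n_1$ and $n_2$ but not on $n_3$.

Put $\eta(x)=\delta_n2^{-n}$ on $[2^n,2^{n+1})$ for $n\ge n_1$, and $\eta=0$ below $2^{n_1}$. Define $e(x)\ge0$ by
\[
h'(x+e(x))=h'(x)+3h(x)\eta(x).
\]
On $[2^n,2^{n+1})$ we have $h\eta\le2\delta_nh'$. Since $h'$ is regularly varying with positive index, $x+e(x)\le Cx$. Consequently
\begin{equation}\label{eq:e}
e(x)\le\frac{3h(x)\eta(x)}{h''(Cx)}\le C\delta_nx\qquad\text{on }[2^n,2^{n+1}).
\end{equation}

Define the feedback by $z(t,x)=-(P+e(P))(t,x-\gamma(t))$ for $x>\gamma(t)$, and $z=0$ otherwise. Then $|z|\le CR$. Let $S_t=X_t-\gamma(t)$, let $\sigma$ be the first zero of $S$ capped at $T$, and let $\Pi_t=P(t\wedge\sigma,S_{t\wedge\sigma})$. By \eqref{eq:P} and \eqref{eq:Ps}, before $\sigma$,
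\begin{equation}\label{eq:Pi}
d\Pi=P_s\,dW-3h(\Pi)\eta(\Pi)|P_s|\,dt\le P_s\,dW-\eta(\Pi)P_s^2\,dt .
\end{equation}
So $\Pi$ is a nonnegative supermartingale. The same holds for $\mathfrak s(\Pi)$, where $\mathfrak s(0)=0$ and $\mathfrak s'(x)=\exp(2\int_0^x\eta)$.

Let $\tau_n$ be the time at which $\Pi$ first reaches $2^n$, with $\tau_n=\infty$ if it never does. We have $\mathfrak s'(2^n)=\phi_n^{-r}$, so $\mathfrak s(2^n)\ge2^n\phi_n^{-r}/C$. Also $\mathfrak s(\Pi_0)=\Pi_0\le C_0$. Hence
\begin{equation}\label{eq:hit}
\PP(\tau_n<\infty)\le C2^{-n}\phi_n^r,\qquad n\ge n_1 .
\end{equation}
Moreover, for measurable $F\ge0$ and any stopping time $\tau\le\sigma$,
\begin{equation}\label{eq:occ}
\EE\Big[\int_\tau^\sigma F(\Pi)P_s^2\,dt\,\Big|\,\cF_\tau\Big]\le2\int_0^\infty(x\wedge\Pi_\tau)F(x)\,dx .
\end{equation}
To see this, apply the It\^o--Tanaka formula to the concave nondecreasing function $y\mapsto2\int(x\wedge y)F(x)\,dx$, first for bounded $F$ with compact support.

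\medskip\noindent\textbf{Step 3: The error caused by the repulsion.}
Take $y_0=w(0,1)$. With $\zeta=\Pi+e(\Pi)$, the effort before $\sigma$ is $h'(\zeta)$, and its cost is $\zeta h'(\zeta)-h(\zeta)$. By \eqref{eq:forward} and \eqref{eq:wwall}, for $t\le\sigma$,
\begin{equation}\label{eq:Y}
Y_t=w(t,S_t)-\Xi_t,\qquad\Xi_t:=\int_0^{t\wedge\sigma}\big(e(\Pi)\,dW+B\,ds\big),
\end{equation}
where $B=h(\Pi)-h(\zeta)-h'(\zeta)(\Pi-\zeta)$ satisfies $0\le B\le\frac12h''(\Pi)e(\Pi)^2$.

Fix $t$, and write $\Xi_t=\sum_{n\ge n_1}\Xi^n$, where $\Xi^n$ collects the times at which $\Pi\in[2^n,2^{n+1})$. Put $U_n=4^n/h(2^n)$. By \eqref{eq:Ps}, \eqref{eq:e} and \eqref{eq:occ}, the integrals of $e^2$ and of $B$ over these times have conditional expected future increments at most $C(\delta_nU_n)^2$ and $C\delta_nU_n$ respectively, from any stopping time.

We use the energy inequality \cite[Chapter VI]{DM}: if the conditional expected future increments of a continuous increasing process are at most $b$ from any stopping time, then their conditional $m$-th moments are at most $m!\,b^m$. Together with the BDG inequality, it gives
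\[
\EE\big[|\Xi^n|^{2r}\,\big|\,\cF_{\tau_n}\big]\le C(\delta_nU_n)^{2r}\quad\text{on }\{\tau_n<\infty\},
\]
while $\Xi^n=0$ on $\{\tau_n=\infty\}$.

Let $n^*$ be the largest $n$ with $\tau_n<\infty$. Since $\Pi$ is a nonnegative supermartingale, $\PP(n^*\ge n+i\mid\cF_{\tau_n})\le2^{-i}$ on $\{\tau_n<\infty\}$. So $2^{(n^*-n)/2}$ has bounded conditional expectation there. By H\"older's inequality,
\[
|\Xi_t|^r\le C\sum_{n_1\le n\le n^*}2^{(n^*-n)/4}|\Xi^n|^r .
\]
Now use the conditional Cauchy--Schwarz inequality, \eqref{eq:hit}, the bound $2^{-n}U_n^r\le Cj_n^{1-r}$, and \eqref{eq:cap}. We obtain
\begin{equation}\label{eq:Xi}
\EE|\Xi_t|^r\le C\sum_{n\ge n_1}2^{-n}\phi_n^r(\delta_nU_n)^r\le CI^{1-r}.
\end{equation}

\medskip\noindent\textbf{Step 4: Removing the wall.}
For $t\ge T/2$ we have $|P_s|=2(h(P)+cP)$. So \eqref{eq:occ} gives
\[
\int_{T/2}^T\EE\big[w(t,S_t)^r\one_{\{t<\sigma\}}\big]dt\le\frac{C_0}2\,\epsilon_c,\qquad\epsilon_c:=\int_0^\infty\frac{G_c(x)^r}{(h(x)+cx)^2}\,dx .
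\]
For $c=1$ the integrand in $\epsilon_c$ is $O(x^{r-2})$ near $0$. At infinity it is at most $x^{(2-q')r-2q'+o(1)}$, and $(2-q')r-2q'\le1-2q'<-1$. So it is integrable, and it decreases to $0$ as $c\to\infty$. Hence $\epsilon_c\to0$.

Choose $t_1\in(T/2,T)$ with $\EE[w(t_1,S_{t_1})^r\one_{\{t_1<\sigma\}}]\le C\epsilon_c$, and redefine $z=0$ after $t_1$. Then $\xi=Y_{t_1}$.

On $\{\sigma\le t_1\}$ the process $\Pi$ reaches $R$. By \eqref{eq:hit} and \eqref{eq:cap}, this event has probability $O(R^{-5r})$ as $n_3\to\infty$. The bounds $|z|+y_0\le CR$ give $\|\xi\|_{2r}\le CR^2$. So by the Cauchy--Schwarz inequality, the event contributes $O(R^{-r/2})$ to $\EE|\xi|^r$. With \eqref{eq:Y} and \eqref{eq:Xi},
\[
\EE|\xi|^r\le C\epsilon_c+CI^{1-r}+O(R^{-r/2}).
\]
This is less than $\kappa$ if we take $c$, then $n_2$, and then $n_3$ large.

Finally, $X_{T/2}>\bar x$ on $\{\sigma>t_1\}$, and the drift of $X$ is nonnegative. Therefore
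\[
\PP(X_T<1)\le\PP(\sigma\le t_1)+\PP(\bar x+W_T-W_{T/2}<1)<\kappa
\]
for large $n_3$.
\end{proof}

\end{document}
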